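\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bff}{\mathbf f}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}

\title{A lifted inexact Noda iteration for monotone matrices:\\
fixed inner tolerances and rates governed by the Kreiss constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu's inexact Noda iteration converges to the smallest eigenvalue of an irreducible monotone matrix $A$ if each inner residual is bounded by a multiple of the smallest component of the current iterate. That component can be exponentially small in the order $n$. In this paper, we add a multiple $\tau_k$ of the all-ones vector to the iterate before each inner solve. For any nonincreasing $\tau_k\in[0,1]$ and any relaxation factors bounded away from one, we prove that the iterates stay positive and that the eigenvalue approximations converge monotonically for every monotone matrix, reducible or not. The case $\tau_k=0$ contains Liu's theorem, and a constant $\tau_k>0$ permits a fixed inner tolerance. If the Kreiss constant of $A^{-1}-\rho(A^{-1})I$ in the maximum norm is at most $\widehat K$ and $\tau_k=1/\widehat K$, then the error in $\rho(A^{-1})$ is halved every $O(\log\widehat K/\log\log\widehat K)$ outer steps, with no further dependence on $n$ or on the spectral gap. This order is the worst case of the iteration. For symmetric matrices one may always take $\widehat K=\sqrt n$.
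\end{abstract}

\section{Introduction}

A real matrix $A$ of order $n$ is monotone if it has a non-negative inverse. Such matrices come from discretizations that obey a maximum principle, and they include the nonsingular $M$-matrices and their products \cite{BP}. By Perron--Frobenius theory, $\sigma_{\min}(A)=\rho(A^{-1})^{-1}$ is an eigenvalue of $A$ of least modulus, where $\rho(\cdot)$ is the spectral radius. If $A$ is irreducible, its eigenvector $\bx$ is positive. One wants the approximations to $\bx$ to be positive too, because applications require it and because positive vectors certify bounds on the eigenvalue.

The Noda iteration (NI) \cite{Noda} is a shifted inverse iteration with this property, and Elsner \cite{Elsner} proved that it is asymptotically quadratic. Jia, Lin and Liu \cite{JLL} introduced the inexact Noda iteration (INI), in which the inner linear systems are solved approximately. Liu \cite{Liu} adapted it to monotone matrices, for which $A^{-1}$ is not available, and his main theorem states that it converges globally when $A$ is irreducible. Related iterations have been analyzed for matrix pencils \cite{CVLX}, tensors \cite{LGL} and compact positive operators \cite{LL}.

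The theory in \cite{JLL,Liu} has three restrictions. The matrix must be irreducible. The convergence factors are asymptotic, so they do not bound the number of outer steps. Most importantly, the inner tolerances shrink with the smallest components of the iterate $\bx_k$. The tolerance of \cite{Liu} is proportional to $\min(\bx_k)$, which can be of order $2^{-n}$ for a well-conditioned symmetric tridiagonal matrix. The experiments in \cite{Liu} cut it off at $10^{-13}$, but then positivity is no longer guaranteed (Example~\ref{ex:tri}).

Non-asymptotic bounds are known for other methods. Shift-and-invert schemes have gap-free bounds for symmetric matrices \cite{GH}, but they do not preserve positivity. Ahmadinejad, Jambulapati, Saberi and Sidford \cite{AJSS} compute the Perron pair of an irreducible non-negative matrix in almost linear time, up to factors polylogarithmic in the accuracy and in the ratios of the largest to the smallest components of the Perron vectors. Their randomized method uses binary search and works with the entries of the non-negative matrix, which here would be those of $A^{-1}$.

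In this paper, we remove the three restrictions. We replace $\bx_k$ on the right-hand side of the inner system by $\bx_k+\tau_k\one$, where $\one$ is the all-ones vector and $\tau_k\in[0,1]$ is nonincreasing. We call the result the lifted inexact Noda iteration (LINI). It takes one inner solve per step and includes INI as the case $\tau_k=0$. For relaxation factors $\gamma_k\le\gamma<1$ and an initial shift above $\rho(A^{-1})$, we prove the following.
\begin{itemize}
\item The eigenvalue approximations converge monotonically for every monotone matrix, with an explicit bound valid from the first step (Theorem~\ref{thm:main}). A residual of maximum norm $\gamma_k\tau_k/\|A^{-1}\|_\infty$ is always small enough.
\item If the Kreiss constant $K$ defined in Section~2 is at most $\widehat K$ and $\tau_k=1/\widehat K$, the error is halved every $O(\log\widehat K/\log\log\widehat K)$ steps (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:count}). For symmetric $A$, the tolerance $\gamma_k/(\sqrt n\,\|A^{-1}\|_\infty)$ therefore gives $O(\log n/\log\log n)$ steps per halving, whatever the spectral gap and however small $\min(\bx)$ is.
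\item Both orders are attained by the iteration, even with exact inner solves. For the order in $n$, we prove this for up to $\sqrt n$ halvings (Theorem~\ref{thm:lower}).
\end{itemize}
The bounds also give iteration counts for NI itself and for the superlinear variant of INI in \cite{Liu}. Adding a multiple of $\one$ is familiar from PageRank \cite{BrinPage}, and solves with right-hand side $\one$ serve as positive certificates in \cite{AJSS}. The point here is that a lift of size $1/K$ does not increase the worst-case order of the number of steps.

Section~2 fixes notation and recalls INI. Section~3 defines LINI and gives its basic properties. The convergence theory is in Section~4 and the lower bound is in Section~5. Section~6 contains examples and a count of inner iterations, and Section~7 concludes.

\section{Preliminaries and Notation}

Inequalities, absolute values and quotients of vectors are taken componentwise, and $\bv^{(i)}$ is the $i$th component of $\bv$. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm it induces. Logarithms are natural and arithmetic is exact.

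Throughout, $A$ is monotone, $B=A^{-1}\ge0$ and $\rho=\rho(B)>0$. For $\lambda>\rho$ we put
\begin{equation}\label{eq:laplace}
R(\lambda)=(\lambda I-B)^{-1}=\int_0^\infty e^{t(B-\lambda I)}\,dt .
\end{equation}
These matrices commute, are entrywise nonincreasing in $\lambda$, and satisfy $R(\lambda)\ge\lambda^{-1}I$ and
\begin{equation}\label{eq:res}
R(\nu)=R(\lambda)+(\lambda-\nu)R(\lambda)R(\nu).
\end{equation}
By \eqref{eq:laplace} and H\"older's inequality, each component of $R(\lambda)\bv$ is log-convex in $\lambda$ when $\bv>\zero$. We also use the Collatz--Wielandt bound \cite{BP}: if $\bv>\zero$ and $B\bv\le\lambda\bv$, then $\rho\le\lambda$. The last inequality is strict if $B$ is irreducible and $B\bv\ne\lambda\bv$.

\subsection{The Kreiss constant}

For $\mu\ge\rho$ define
\[
K_\mu=\sup_{\lambda>\mu}\,(\lambda-\mu)\|R(\lambda)\|,\qquad K=K_\rho .
\]
Thus $K$ is the continuous-time Kreiss constant \cite{TE} of $B-\rho I$. Real $\lambda$ suffice because $B\ge0$.

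\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(i)] $K_\mu\ge1$, and $K_\mu$ is finite if $\mu>\rho$ or if $\rho$ is a semisimple eigenvalue of $B$.
\item[(ii)] If $\bz>\zero$ and $B\bz\le\rho\bz$, then $K\le\max(\bz)/\min(\bz)$.
\item[(iii)] If $A$ is symmetric, then $K\le\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $(\lambda-\mu)\|R(\lambda)\|$ is continuous and tends to $1$ at infinity. In both cases it stays bounded as $\lambda\downarrow\mu$.
(ii) We have $(\lambda-\rho)R(\lambda)\bz\le\bz$ and $\one\le\bz/\min(\bz)$.
(iii) We have $\|R(\lambda)\|\le\sqrt n\,\|R(\lambda)\|_2=\sqrt n/(\lambda-\rho)$.
\end{proof}

\subsection{The inexact Noda iteration}

Given $\lambda_0>\rho$, $\bx_0>\zero$ and relaxation factors $0\le\gamma_k\le\gamma<1$, the iteration of \cite{Liu} finds $\by_{k+1}$ such that
\begin{equation}\label{eq:liu}
(\lambda_kA-I)\by_{k+1}=A\bx_k+\bff_k,\qquad
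\|\bff_k\|_2\le\gamma_k\min(\bx_k)/\|A^{-1}\|_2 .
\end{equation}
It then sets $\lambda_{k+1}=\lambda_k-(1-\gamma_k)\min(\bx_k/\by_{k+1})$ and normalizes $\by_{k+1}$ to get $\bx_{k+1}$. The following is the result that we strengthen. It is not used in our proofs.

\begin{theorem}[{\cite[Main Theorem]{Liu}}]\label{thm:liu}
If $A$ is irreducible and monotone, then the shifts $\lambda_k$ of INI decrease and $\lambda_k^{-1}\to\sigma_{\min}(A)$.
\end{theorem}

\section{The lifting strategy for INI and some basic properties}

From now on the parameters satisfy
\[
0\le\gamma_k\le\gamma<1,\qquad 1\ge\tau_0\ge\tau_1\ge\cdots\ge0 .
\]
With the lifted vector $\bb_k=\bx_k+\tau_k\one$, the inner solve and the update of the shift become
\begin{gather}
(\lambda_kA-I)\by_{k+1}=A\bb_k+\bff_k,\qquad |A^{-1}\bff_k|\le\gamma_k\bb_k,\label{eq:inner}\\
\lambda_{k+1}=\lambda_k-(1-\gamma_k)\min\left(\frac{\bb_k}{\by_{k+1}}\right).\label{eq:update}
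\end{gather}
This gives Algorithm~\ref{alg}. If some $\lambda_k$ equals $\rho$, the iteration ends, and we set $\lambda_j=\rho$ for $j>k$.

\begin{algorithm}[ht]
\begin{enumerate}
\item Choose $\lambda_0>\rho$ and $\bx_0>\zero$ with $\|\bx_0\|=1$.
\item {\bf for} $k=0,1,2,\dots$
\item \quad Set $\bb_k=\bx_k+\tau_k\one$.
\item \quad Find $\by_{k+1}$ satisfying \eqref{eq:inner}.
\item \quad Set $\bx_{k+1}=\by_{k+1}/\|\by_{k+1}\|$ and compute $\lambda_{k+1}$ from \eqref{eq:update}.
\end{enumerate}
\caption{Lifted Inexact Noda Iteration (LINI)}\label{alg}
\end{algorithm}

The componentwise form of the condition in \eqref{eq:inner} comes from \cite{JLL}, where convergence is derived only under stronger conditions. For $\tau_k=0$ it follows from \eqref{eq:liu}, and the choice of norm in the normalization does not affect the shifts. Hence every run of INI is, up to scaling, a run of LINI.

To enforce \eqref{eq:inner} without $A^{-1}$, take any $\beta\ge\|A^{-1}\|$ and stop the inner solver when
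\begin{equation}\label{eq:test}
\|\bff_k\|\le\gamma_k\bigl(\tau_k+\min(\bx_k)\bigr)/\beta .
\end{equation}
For constant parameters, the fixed tolerance $\gamma\tau/\beta$ is therefore sufficient. One rough solve gives $\beta$. Indeed, if $\|A\bv-2\cdot\one\|\le1$, then $B\one\le\bv\le3B\one$, so $\beta=\|\bv\|$ lies between $\|B\|$ and $3\|B\|$. One may then take $\lambda_0=2\beta$.

For the analysis we write
\[
R_k=R(\lambda_k),\quad \delta_k=\lambda_k-\lambda_{k+1},\quad s_k=\|\by_{k+1}\|,\quad
q_k=\frac{1-\gamma_k}{1+\gamma_k},\quad q=\frac{1-\gamma}{1+\gamma}.
\]

\begin{lemma}\label{lem:basic}
Let $\lambda_k>\rho$ and $\bx_k>\zero$. Then there is a diagonal matrix $D_k$ with diagonal entries in $[1-\gamma_k,1+\gamma_k]$ such that
\begin{equation}\label{eq:rec}
s_k\bx_{k+1}=\by_{k+1}=R_kD_k\bb_k>\zero .
\end{equation}
Moreover, $B\bx_{k+1}\le\lambda_{k+1}\bx_{k+1}$, $\lambda_k>\lambda_{k+1}\ge\rho$, and
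\begin{equation}\label{eq:progress}
\delta_k\ge q_k\Big/\max\left(\frac{R_k\bb_k}{\bb_k}\right).
\end{equation}
\end{lemma}

\begin{proof}
Multiplying \eqref{eq:inner} by $B$ gives $(\lambda_kI-B)\by_{k+1}=\bb_k+B\bff_k=D_k\bb_k$ with $D_k$ as stated. This proves \eqref{eq:rec}. By \eqref{eq:update}, $\delta_k>0$ and $D_k\bb_k\ge(1-\gamma_k)\bb_k\ge\delta_k\by_{k+1}$. Hence $B\by_{k+1}\le\lambda_{k+1}\by_{k+1}$, and so $\lambda_{k+1}\ge\rho$. Finally, \eqref{eq:progress} follows from $\by_{k+1}\le(1+\gamma_k)R_k\bb_k$.
\end{proof}

Fix $\mu\ge\rho$ with $K_\mu<\infty$, and define
\begin{equation}\label{eq:HL}
H_k=K_\mu\min\left\{\frac{2}{\tau_k+\min(\bx_k)},\ \frac{1}{q_0\cdots q_{k-1}\min(\bx_0)}\right\},\qquad
L_k=\log\frac{16H_k}{q^2}.
\end{equation}
Note that $H_k\ge K_\mu$ and $L_k\ge\log16>e$.

\begin{lemma}\label{lem:cone}
For $H>0$, let $\mathcal C(H)$ be the convex cone of vectors $\bv\ge\zero$ such that $(\lambda-\mu)R(\lambda)\bv\le H\bv$ for all $\lambda>\mu$. Then $\one\in\mathcal C(K_\mu)$, and for all steps $j\ge k$,
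\[
\bb_j\in\mathcal C(H_kq^{k-j}),\qquad D_j\bb_j\in\mathcal C(H_kq^{k-j-1}).
\]
\end{lemma}

\begin{proof}
Every $\bv>\zero$ lies in $\mathcal C(K_\mu\|\bv\|/\min(\bv))$. The matrix $D_j$ maps $\mathcal C(H)$ into $\mathcal C(H/q_j)$. The matrix $R_j$ maps $\mathcal C(H)$ into itself, because it is non-negative and commutes with $R(\lambda)$. So for $H\ge K_\mu$, $\bb_j\in\mathcal C(H)$ implies $\bb_{j+1}\in\mathcal C(H/q_j)$. The first observation applied to $\bb_k$ gives the first bound in \eqref{eq:HL}. Induction from $\bb_0\in\mathcal C(K_\mu/\min(\bx_0))$ gives the second. Thus $\bb_k\in\mathcal C(H_k)$, and induction on $j$ completes the proof.
\end{proof}

\section{Convergence Analysis for LINI}

We first prove global convergence with an explicit bound. We then sharpen the bound and derive the asymptotic convergence factor.

\subsection{Global Convergence}

The idea is that two short steps force the next one to be long.

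\begin{theorem}[Main Theorem]\label{thm:main}
Let $A$ be any monotone matrix. Then LINI produces positive vectors $\bx_k$, the shifts $\lambda_k$ decrease, and $\lambda_k^{-1}\to\sigma_{\min}(A)$. Moreover, if $\mu\ge\rho$, $K_\mu<\infty$ and $\lambda_k>\mu$, then
\begin{equation}\label{eq:main}
\lambda_{k+3}-\mu\le\left(1-\frac{q^2}{10\,(L_k+\tau_kK_\mu)}\right)(\lambda_k-\mu).
\end{equation}
\end{theorem}

\begin{proof}
Positivity and monotonicity follow from Lemma~\ref{lem:basic}. Put
\[
L=L_k,\qquad \vartheta=\frac{q^2}{10(L+\tau_kK_\mu)}\le\frac1{27},\qquad \eta=(1-\vartheta)(\lambda_k-\mu),
\]
and suppose that \eqref{eq:main} fails. Then
\begin{equation}\label{eq:short}
\lambda_j-\mu>\eta,\qquad \delta_j<\tfrac{27}{26}\vartheta\eta\qquad(j=k,k+1,k+2).
\end{equation}

Let $j\in\{k,k+1\}$, $\bc_j=D_j\bb_j$ and $\nu=(\lambda_j+\mu)/2$. Since $\lambda_j-\nu=\nu-\mu$, identity \eqref{eq:res} and Lemma~\ref{lem:cone} give
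\[
R(\nu)\bc_j\le(1+H_k/q^2)R_j\bc_j\le e^L\by_{j+1}.
\]
We have $\lambda_{j+1}=(1-\theta)\lambda_j+\theta\nu$ with $\theta=2\delta_j/(\lambda_j-\mu)$, and $\theta L\le2L\delta_j/\eta<1/4$ by \eqref{eq:short}. Log-convexity yields
\begin{equation}\label{eq:logconv}
R_{j+1}\bc_j\le e^{\theta L}\by_{j+1}\le\left(1+\frac{5L\delta_j}{2\eta}\right)\by_{j+1}\le\frac43\by_{j+1}.
\end{equation}
By \eqref{eq:res}, $\delta_jR_{j+1}\by_{j+1}=R_{j+1}\bc_j-\by_{j+1}$. Therefore
\begin{equation}\label{eq:Rx}
R_{j+1}\bx_{j+1}\le\frac{5L}{2\eta}\,\bx_{j+1}\qquad(j=k,k+1).
\end{equation}

It remains to bound the effect of the lift. From \eqref{eq:rec}, \eqref{eq:Rx} with $j=k$, and $\|R_{k+1}\|\le K_\mu/\eta$, we get
\[
s_{k+1}\le(1+\gamma)\bigl(\tfrac52L+\tau_kK_\mu\bigr)/\eta .
\]
Since $\tau_{k+2}\one\le\bc_{k+1}/(1-\gamma)$, inequality \eqref{eq:logconv} with $j=k+1$ gives
\[
\tau_{k+2}R_{k+2}\one\le\frac{4s_{k+1}}{3(1-\gamma)}\bx_{k+2}\le\frac{4}{3q\eta}\bigl(\tfrac52L+\tau_kK_\mu\bigr)\bx_{k+2}.
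\]
Adding \eqref{eq:Rx} with $j=k+1$, we obtain
\[
R_{k+2}\bb_{k+2}\le\frac{6(L+\tau_kK_\mu)}{q\eta}\,\bb_{k+2}.
\]
Then \eqref{eq:progress} gives $\delta_{k+2}\ge\frac53\vartheta\eta$, contrary to \eqref{eq:short}. This proves \eqref{eq:main}.

Finally, suppose that $\lim\lambda_k>\rho$, and choose $\mu$ strictly between these two numbers. Then $K_\mu<\infty$, and $L_k=O(k+1)$ by the second bound in \eqref{eq:HL}. Hence $\sum_j(L_{3j}+K_\mu)^{-1}=\infty$, and \eqref{eq:main} forces $\lambda_k\to\mu$, a contradiction.
\end{proof}

Theorem~\ref{thm:liu} is the convergence statement in the special case where $A$ is irreducible, $\tau_k=0$, and the residuals obey the stricter condition \eqref{eq:liu}.

\subsection{Convergence Rates}

When $\tau_kK_\mu\le1$, \eqref{eq:main} gives a relative gain of order $1/L_k$ per step. We now show that the average gain is at least of order $\log L_k/L_k$.

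Consider a run of $N$ steps that starts at a step $k$ with $\lambda_k>\mu$ and $\tau_kK_\mu\le1$. We call the run \emph{stalled} if
\[
\lambda_{k+N}-\mu>\tfrac12(\lambda_k-\mu)\qquad\text{and}\qquad L_k\le\kappa N\log N,\quad\text{where }\kappa=10^{-6}q^3 .
\]
The next two lemmas show that long runs cannot be stalled. In them, the words ``$N$ large'' and the symbols $O(\cdot)$ and $o(\cdot)$ involve constants that depend only on $\gamma$.

For a stalled run, write $H=H_k$ and $L=L_k$, and renumber its steps as $0,\dots,N$. We may multiply $B$, $\mu$ and the shifts by a positive constant and divide the vectors $\by_j$ by it. This preserves \eqref{eq:update} and \eqref{eq:rec}, and it leaves $\bx_j$, $\bb_j$, $D_j$, $K_\mu$ and $H$ unchanged. So we assume that
\[
3<\lambda_j-\mu\le6\quad(0\le j\le N),\qquad\text{and hence}\qquad \delta_0+\dots+\delta_{N-1}<3 .
\]
Let $G=R(\mu+1)$. Lemma~\ref{lem:cone} gives
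\begin{equation}\label{eq:G1}
G\one\le K_\mu\one,\qquad G\bb_j\le Hq^{-N}\bb_j\quad(0\le j\le N).
\end{equation}
By \eqref{eq:res}, $R(\mu+2)(I+G)=G$, and therefore
\begin{equation}\label{eq:G2}
R(\lambda)(I+G)\le I+G\qquad(\lambda\ge\mu+2).
\end{equation}
Put $\delta=48/N$ and $U=N^{3/4}$, and let $M=4^J$ be the largest power of four not exceeding $N^{1/8}$.

\begin{lemma}\label{lem:select}
In a stalled run with $N$ large, there is an index $h$ with $2M<h<N$ such that
\begin{equation}\label{eq:quiet}
\delta_h\le\delta,\qquad \lambda_{h-l}-\lambda_h\le l\delta,\qquad s_{h-l}\le7U\qquad(1\le l\le2M).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the total growth is bounded.} Let $\bz=(I+G)\one$ and $\alpha_j=\max(\bx_j/\bz)$. Since $\one\le\bz\le2K_\mu\one$, we have $1/(2K_\mu)\le\alpha_j\le1$. As $\tau_j\le1/K_\mu$, this gives $\bb_j\le3\alpha_j\bz$. Then \eqref{eq:rec} and \eqref{eq:G2} give $s_j\alpha_{j+1}\le6\alpha_j$. Hence
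\begin{equation}\label{eq:upper}
s_j\cdots s_{N-1}\le2K_\mu6^N\le e^L6^N\qquad(0\le j<N).
\end{equation}

\emph{Step 2: large growth persists.} Call $j\in\{1,\dots,N-1\}$ \emph{steep} if $\|R_j\bx_j\|\ge3U$ and $\delta_{j-1}\le1/U$. We claim that for steep $j$,
\begin{equation}\label{eq:persist}
s_j\cdots s_{j+g-1}\ge(qU/g)^g\qquad(1\le g\le N-j).
\end{equation}
Write $\bx_j=R_{j-1}\bv$ with $\bv>\zero$. By \eqref{eq:laplace}, $R_j^g\bx_j=\int_0^\infty\psi_g(t)e^{t(B-\lambda_jI)}\bv\,dt$, where
\[
\psi_0(t)=e^{-\delta_{j-1}t},\qquad
\psi_g(t)=\int_0^t\frac{(t-r)^{g-1}}{(g-1)!}\,e^{-\delta_{j-1}r}\,dr\quad(g\ge1).
\]
For $t\le U$ we have $\psi_1(t)/\psi_0(t)=(e^{\delta_{j-1}t}-1)/\delta_{j-1}\le2U$. Both factors in the integrand of $\psi_g$ are nonincreasing in $r$, so Chebyshev's integral inequality gives $\psi_g(t)\ge t^{g-1}\psi_1(t)/g!$. Thus $\psi_1\le2U\psi_0+g!\,U^{1-g}\psi_g$ on $[0,\infty)$, and
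\[
3U\le\|R_j\bx_j\|\le2U+g!\,U^{1-g}\|R_j^g\bx_j\| .
\]
It follows that $\|R_j^g\bx_j\|\ge(U/g)^g$. Since $s_l\bx_{l+1}\ge qR_j\bx_l$ for $l\ge j$, we obtain \eqref{eq:persist}.

\emph{Step 3: counting.} Cut the indices from the first steep one (if any) to $N-1$ into intervals, each consisting of a steep index and the non-steep indices that follow it. Call an interval short if its length $g$ is at most $N^{1/4}$, and let $Z$ be the total length of the short intervals. We have $U/g\ge N^{1/2}$ for short intervals and $U/g\ge N^{-1/4}$ for the others. Multiplying \eqref{eq:persist} over all the intervals and using \eqref{eq:upper}, we get
\[
\left(\frac Z2-\frac{N-Z}4\right)\log N\le L+N\log(6/q).
\]
Hence $Z\le0.4N$ for $N$ large. There are at most $N^{3/4}$ intervals that are not short. So at most $0.4N+(2M+1)N^{3/4}$ indices $h<N$ have a steep index among $h-2M,\dots,h-1$.

Call $h<N$ \emph{fast} if $\delta_j+\dots+\delta_h>24(h-j+1)/N$ for some $0\le j\le h$. Select such an interval $[j,h]$ for the largest fast $h$, then one for the largest fast index below $j$, and so on. The selected intervals are disjoint and contain every fast index. Since $\sum\delta_j<3$, there are fewer than $N/8$ fast indices.

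For $N$ large, we can therefore choose $h$ with $2M<h<N$ such that $h$ is not fast and none of $h-2M,\dots,h-1$ is steep. Then $\delta_h\le\delta$, and $\lambda_{h-l}-\lambda_h\le24(l+1)/N\le l\delta$ for $1\le l\le h$. For $h-2M\le j<h$ we have $\delta_{j-1}\le(2M+1)\delta\le1/U$. As $j$ is not steep, $\|R_j\bx_j\|<3U$, and so $s_j\le2(3U+\tau_jK_\mu/3)\le7U$.
\end{proof}

The matrices $D_j$ need not commute with $B$, and over $m$ steps they can distort the iterates by a factor $q^{-m}$. In the next proof we offset this loss by a gain in volume at each dyadic scale $m$. This use of all scales is modeled on the self-improvement of reverse H\"older inequalities \cite{Gehring}.

\begin{lemma}\label{lem:nostall}
There is $N_0=N_0(\gamma)$ such that no run of length $N\ge N_0$ is stalled.
\end{lemma}

\begin{proof}
Take a stalled run with $N$ large, and let $h$ be as in Lemma~\ref{lem:select}. We will show that
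\begin{equation}\label{eq:goal}
R_h\bb_h\le\frac q{2\delta}\,\bb_h .
\end{equation}
By \eqref{eq:progress} this gives $\delta_h\ge2\delta$, which contradicts \eqref{eq:quiet}.

\emph{Step 1: an integral representation.} For $1\le l,m\le2M$ put
\[
F_l(r)=s_{h-l}^{-1}\,e^{r(B-\lambda_{h-l}I)}D_{h-l},\qquad
\Phi_m=\int_{[0,\infty)^m}F_1(t_1)\cdots F_m(t_m)\,dt .
\]
Iterating \eqref{eq:rec} gives $\Phi_m\bb_{h-m}\le\bb_h$ and
\[
\bx_h=\sum_{m=1}^M\Phi_m\bv_m,\qquad \bv_m=\tau_{h-m}\one\quad(m<M),\qquad \bv_M=\bb_{h-M}.
\]
Fix a component $i$. For $\bv\ge\zero$ and $t\in[0,\infty)^m$, write $|t|=t_1+\dots+t_m$ and
\[
\omega_m(t;\bv)=\bigl(F_1(t_1)\cdots F_m(t_m)\bv\bigr)^{(i)}\big/\,\bb_h^{(i)}\ge0 .
\]
Then
\begin{equation}\label{eq:mass}
\sum_{m=1}^M\int\omega_m(t;\bv_m)\,dt\le1,\qquad
\int\omega_m(t;\bb_{h-m})\,dt\le1\quad(m\le2M).
\end{equation}
We have $R_hR_{h-1}=\int_0^\infty\delta_{h-1}^{-1}(e^{\delta_{h-1}r}-1)\,e^{r(B-\lambda_{h-1}I)}dr$ and $\delta_{h-1}\le\delta$. Therefore
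\begin{equation}\label{eq:target}
\delta\,\frac{(R_h\bx_h)^{(i)}}{\bb_h^{(i)}}\le\sum_{m=1}^M\int(e^{\delta t_1}-1)\,\omega_m(t;\bv_m)\,dt .
\end{equation}
Replacing each $D_{h-l}$ by $(1\pm\gamma)I$ shows that $\omega_m(t;\bv)$ lies between $(1-\gamma)^m$ and $(1+\gamma)^m$ times
\begin{equation}\label{eq:model}
\frac{\bigl(e^{|t|(B-\lambda_hI)}\bv\bigr)^{(i)}}{\bb_h^{(i)}\,s_{h-1}\cdots s_{h-m}}\,
\exp\Bigl(-\sum_{l=1}^m(\lambda_{h-l}-\lambda_h)t_l\Bigr).
\end{equation}
Put
\[
u=\frac q{8\delta}=\frac{qN}{384},\qquad T=6\kappa N\log N .
\]
By \eqref{eq:mass}, the region $t_1\le u$ contributes at most $e^{q/8}-1\le q/4$ to \eqref{eq:target}. We show that the rest contributes $o(1)$.

\emph{Step 2: the region $|t|>T$.} Inserting the weight $e^{|t|}$ in the integral for $\Phi_m$ replaces each $R_{h-l}$ by
\[
R(\lambda_{h-l}-1)=R_{h-l}\bigl(I+R(\lambda_{h-l}-1)\bigr).
\]
By \eqref{eq:G2} and \eqref{eq:G1},
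\[
\prod_{l=1}^m\bigl(I+R(\lambda_{h-l}-1)\bigr)\bv_m\le2^m(I+G)\bv_m\le2^me^Lq^{-N}\bv_m .
\]
We bound each $D_{h-l}$ above by $(1+\gamma)I$, commute the resolvents, use this estimate, and restore the $D_{h-l}$ by means of $I\le D_{h-l}/(1-\gamma)$. The result is
\[
\int e^{|t|}\omega_m(t;\bv_m)\,dt\le(2/q)^me^Lq^{-N}\int\omega_m(t;\bv_m)\,dt .
\]
If $|t|>T$ and $\delta\le1/2$, then $e^{\delta t_1}\le e^{|t|-T/2}$. So this region contributes at most $e^{L-T/2}(2/q^2)^N$, which is $o(1)$ because $L-T/2\le-2\kappa N\log N$.

In the remaining region, $t_1>u$ and $|t|\le T$, we have $e^{\delta t_1}\le N^{288\kappa}\le N^{1/16}$. It suffices to show that the total mass of this region is $O(N^{-1/8})$. We use the following consequence of \eqref{eq:quiet}. Suppose that a total amount at most $u$ is moved from $t_1$ to $t_{m+1},\dots,t_{2m}$, where $m\le M$. Then $|t|$ is unchanged, and the last factor in \eqref{eq:model} is multiplied by at least $e^{-2m\delta u}\ge e^{-m}$.

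\emph{Step 3: the terms $m<M$.} For $t\in[0,\infty)^m$ with $t_1>u$, and $r\in[0,\infty)^m$ with $|r|\le u$, put
\[
t'=(t_1-|r|,t_2,\dots,t_m,r_1,\dots,r_m).
\]
The map $(t,r)\mapsto t'$ is injective and preserves volume. Since $\bb_{h-2m}\ge\tau_{h-2m}\one\ge\bv_m$, \eqref{eq:model} and \eqref{eq:quiet} give
\[
\omega_{2m}(t';\bb_{h-2m})\ge\left(\frac{q^2}{7eU}\right)^m\omega_m(t;\bv_m).
\]
The variable $r$ ranges over a set of volume $u^m/m!\ge(u/M)^m$. Hence, by \eqref{eq:mass},
\[
\int_{t_1>u}\omega_m(t;\bv_m)\,dt\le\left(\frac{7eMU}{q^2u}\right)^m .
\]
As $MU/u=O(N^{-1/8})$, the sum of these bounds over $m\ge1$ is $O(N^{-1/8})$.

\emph{Step 4: the term $M$.} Let $a=q^2/e^2$. For each of the $J$ values $m=2^J,2^{J+1},\dots,2^{2J-1}$, let $E_m$ be the set defined by
\[
t_1>u,\qquad t_{m+1}+\dots+t_{2m}\le au .
\]
Integrating out the variables beyond $t_{2m}$ and using \eqref{eq:rec}, we see that the integral of $\omega_M(t;\bv_M)$ over $E_m$ is at most
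\[
P_m=\int_{E_m}\omega_{2m}(t;\bb_{h-2m})\,dt .
\]
Consider the linear map that divides $t_{m+1},\dots,t_{2m}$ by $a$ and subtracts their total increase from $t_1$. On $E_m$ this increase is at most $u$, so the image lies in $[0,\infty)^{2m}$. The map has determinant $a^{-m}$, and by \eqref{eq:model} it multiplies $\omega_{2m}$ by at least $q^{2m}e^{-m}$. Thus \eqref{eq:mass} gives
\[
1\ge a^{-m}q^{2m}e^{-m}P_m=e^mP_m .
\]
The union of the sets $E_m$ therefore has mass at most $2e^{-\sqrt M}=O(N^{-1/8})$.

This union covers the remaining region. Indeed, $J\ge\frac1{12}\log N$ for $N$ large. So if $t_1>u$ and $t$ lies in no $E_m$, then
\[
|t|>Jau\ge\frac{q^3N\log N}{4608\,e^2}>T .
\]

\emph{Step 5: conclusion.} All the estimates are uniform in $i$, so $R_h\bx_h\le\frac q{3\delta}\bb_h$ for $N$ large. By \eqref{eq:rec} and \eqref{eq:quiet}, $\tau_hR_{h-1}\one\le(7U/q)\bx_h$. Hence
\[
\tau_hR_h\one=(I+\delta_{h-1}R_h)\,\tau_hR_{h-1}\one\le\frac{7U}q(\bx_h+\delta R_h\bx_h)\le\frac{14U}q\,\bb_h .
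\]
Since $U\delta=o(1)$, the two bounds add up to \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:sharp}
There is a constant $C$, depending only on $\gamma$, with the following property. For any monotone matrix, if $\lambda_k>\mu\ge\rho$, $K_\mu<\infty$ and $\tau_kK_\mu\le1$, then
\[
\lambda_{k+N}-\mu\le\tfrac12(\lambda_k-\mu)\qquad\text{for all integers }N\ge C\,\frac{L_k}{\log L_k}.
\]
\end{theorem}

\begin{proof}
Take $C=\max\{N_0,2/\kappa\}$. Then $N\ge N_0$ and $\log N\ge\log L_k-\log\log L_k\ge\frac12\log L_k$, so $L_k\le\kappa N\log N$. If the conclusion failed, the run would be stalled, contrary to Lemma~\ref{lem:nostall}.
\end{proof}

For $H\ge1$ write $\ell(H)=\log(16H)/\log\log(16H)$.

\begin{corollary}\label{cor:count}
Let $K<\infty$ and let $p\ge1$ be an integer. Up to a factor depending only on $\gamma$, the number of steps needed to reach $\lambda_k-\rho\le2^{-p}(\lambda_0-\rho)$ is at most
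\begin{enumerate}
\item[(i)] $p\,\ell(\widehat K)$, if $\tau_k=1/\widehat K$ with $\widehat K\ge K$;
\item[(ii)] $p\,\ell(n)$, if $A$ is symmetric and $\tau_k=n^{-1/2}$;
\item[(iii)] $(p+\log K)^2$, if $\tau_k=e^{-\sqrt k}$;
\item[(iv)] $p\,\ell\bigl(K/(Q\min(\bx_0))\bigr)$, if $\tau_k=0$ and $Q=\prod_jq_j>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\mu=\rho$. In (i) we have $H_k\le2\widehat K^2$, and in (iv) we have $H_k\le K/(Q\min(\bx_0))$. Since $L/\log L$ increases for $L>e$, both claims follow by applying Theorem~\ref{thm:sharp} $p$ times. Part (ii) follows from (i) and Lemma~\ref{lem:K}.

In (iii), for $\sqrt k\ge\log(32K/q^2)$ we have $\tau_kK\le1$ and $L_k\le2\sqrt k$. The factor in \eqref{eq:main} is then at most $1-q^2/(30\sqrt k)$, and multiplying these factors gives the claim.
\end{proof}

Parts (i)--(iii) hold for every positive starting vector, and (iii) requires no knowledge of $K$. Part (iv) covers NI, for which $Q=1$. It also covers the choice $\gamma_k=1-\lambda_k/\lambda_{k-1}$, $k\ge1$, of \cite{Liu}. For that choice $\gamma_k\le1-\rho/\lambda_0$, and $q_k\ge(1-\gamma_k)^2$ gives $Q\ge q_0(\rho/\lambda_0)^2$.

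For irreducible matrices the vectors converge as well, even if the lift does not tend to zero.

\begin{theorem}\label{thm:local}
Let $A$ be irreducible, let $\bx>\zero$ be its eigenvector with $\|\bx\|=1$, and suppose that $\varepsilon_k=\lambda_k-\rho>0$ for all $k$. Then, with constants depending on $A$,
\[
\bx_k=\bx+O(\varepsilon_k),\qquad
\frac{\varepsilon_{k+1}}{\varepsilon_k}\le1-\frac{q_k}{1+\tau_kK}+O(\varepsilon_k)\qquad(k\to\infty).
\]
In particular, the convergence is superlinear if $\gamma_k\to0$ and $\tau_k\to0$.
\end{theorem}

\begin{proof}
Let $\bw>\zero$ satisfy $\bw^TB=\rho\bw^T$ and $\bw^T\bx=1$. For $k\ge1$ the vector $\lambda_k\bx_k-B\bx_k$ is non-negative, and its inner product with $\bw$ is $\varepsilon_k\bw^T\bx_k$. Hence $(B-\rho I)\bx_k=O(\varepsilon_k)$. Since $\rho$ is simple and $\|\bx_k\|=1$, the first claim follows.

Next, $\varepsilon_kR_k=\bx\bw^T+O(\varepsilon_k)$, and so $\bw^T\one=\|\bx\bw^T\|\le K$. Thus $\varepsilon_kR_k\bb_k\le(1+\tau_kK+O(\varepsilon_k))\bb_k$, and \eqref{eq:progress} gives the second claim.
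\end{proof}

For $\tau_k=0$ this recovers the asymptotic factor $2\gamma_k/(1+\gamma_k)$ of \cite{JLL,Liu}.

\section{A matching lower bound}

We now show that no choice of the parameter sequences improves the orders in parts (i) and (ii) of Corollary~\ref{cor:count}. The truncated integral in the proof is a device familiar from estimates of logarithmic derivatives of polynomials; compare \cite{MF}.

\begin{theorem}\label{thm:lower}
Let $m\ge3$, $p\ge1$ and $n\ge2p\cdot144^m$ be integers, and fix admissible sequences $\gamma_k$ and $\tau_k$. There is an irreducible, symmetric positive definite, monotone matrix of order $n$, with $\rho<4$ and $K\le2\cdot12^m$, for which LINI with $\lambda_0=4$, $\bx_0=\one$ and $\bff_k=\zero$ satisfies
\[
\lambda_k-\rho>2^{-p}(\lambda_0-\rho)\qquad\text{for all }k<\frac{pm}{9\log m}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a reducible matrix.} Take the complete rooted tree of height $m$ in which each inner vertex has $144$ children. Let $W$ be its adjacency matrix divided by $24$. Let $\Delta$ be the diagonal matrix of the heights of the vertices, with the leaves at height $0$. The vector $\bv$ with $\bv^{(i)}=12^{\Delta_{ii}}$ satisfies $W\bv\le\bv$ and $W\bv\ne\bv$, so $\rho(W)<1$. Define the matrix of order $n$
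\[
B_0=[3]\oplus\bigoplus_{\nu=1}^p\bigl(3I+2^{-\nu}(W-I)\bigr)\oplus\tfrac52I .
\]
It is symmetric and non-negative, its eigenvalues lie in $(2,3]$, and the eigenvalue $3$ is simple. Lemma~\ref{lem:K}(ii), applied to $(1,\bv,\dots,\bv,\one)$, gives $K\le12^m$.

A vertex of height at least $l$ has $144^l$ descendants at distance $l$, and heights change by one along each edge. Therefore
\[
\Delta\one\le\sum_{l\ge1}6^{-l}W^l\one,\qquad \Delta W^l\le W^l(\Delta+lI).
\]
Summing the second inequality with weights $a^l$, where $0<a<1$, gives
\begin{equation}\label{eq:comm}
\Delta(I-aW)^{-1}\le(I-aW)^{-1}\Bigl(\Delta+\sum_{l\ge1}a^lW^l\Bigr).
\end{equation}

\emph{Step 2: the shifts must be dense.} Run LINI on $B_0^{-1}$, put $\varepsilon_j=\lambda_j-3$, and suppose that $\varepsilon_k\le2^{-p}$. Fix $\xi\in(2^{-p},1)$. Let $r\in\{1,\dots,k\}$ be the first index with $\varepsilon_r\le\xi$. Choose $\eta=2^{-\nu}$ with $1\le\nu\le p$ and $\eta\le\xi\le2\eta$, and let $\bw>\zero$ be the part of $\bx_r$ in block $\nu$. By Lemma~\ref{lem:basic},
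\[
W\bw\le\theta\bw,\qquad \theta=1+\xi/\eta\le3 .
\]
On this block, $R_j$ is a positive multiple of $(I-a_jW)^{-1}$, where $a_j=\eta/(\varepsilon_j+\eta)$. Note that $a_j\theta<1$ for $j<r$. The vector $\bw$ is a non-negative combination of the vectors $\prod_{j=j_0}^{r-1}(I-a_jW)^{-1}\one$ with $0\le j_0<r$. Repeated use of \eqref{eq:comm} on each of them gives
\[
\Delta\bw\le\sum_{l\ge1}\Bigl(6^{-l}+\sum_{j<r}a_j^l\Bigr)W^l\bw
\le\Bigl(\frac\theta{6-\theta}+\sum_{j<r}\frac{a_j\theta}{1-a_j\theta}\Bigr)\bw .
\]
At the root this implies $m\le1+\sum_{j<r}2\xi/(\varepsilon_j-\xi)$. With $d=(m-1)/2$, we conclude that
\[
\sum_{j<k,\ \varepsilon_j>\xi}\min\left\{d,\frac\xi{\varepsilon_j-\xi}\right\}\ge d\qquad(2^{-p}<\xi<1).
\]
Integrate with respect to $d\xi/\xi$. Each index $j$ contributes at most
\[
\int_0^1\min\left\{d,\frac v{1-v}\right\}\frac{dv}v=\log(1+d)+d\log(1+1/d)\le2\log m .
\]
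Hence $2k\log m\ge pd\log2$. Since $d\ge m/3$, we get $k\ge pm/(9\log m)$.

\emph{Step 3: irreducibility.} Let $B=B_0+\zeta\one\one^T$ with $\zeta>0$ small, and let $A=B^{-1}$. The conclusion consists of finitely many strict inequalities, which hold at $\zeta=0$ by Step 2. They persist for small $\zeta$, because $\rho$ and the shifts involved are continuous in $\zeta$. Finally, if $\Pi$ is the spectral projector of the simple eigenvalue $\rho$, then
\[
\varepsilon R(\rho+\varepsilon)=\Pi+\varepsilon\bigl((\rho+\varepsilon)I-B+\Pi\bigr)^{-1}(I-\Pi).
\]
The right-hand side is jointly continuous in $\varepsilon\in[0,\infty]$ and small $\zeta\ge0$. So $K$ is continuous at $\zeta=0$, and $K\le2\cdot12^m$ for small $\zeta$.
\end{proof}

For large $\widehat K$, take the largest $m$ with $2\cdot12^m\le\widehat K$. This shows that the worst-case count in Corollary~\ref{cor:count}(i) is of exact order $p\,\ell(\widehat K)$. For large $n$ and $p\le\sqrt n$, take the largest $m$ with $2\cdot144^m\le\sqrt n$. This shows that the worst-case count in (ii) is of exact order $p\,\ell(n)$. These statements concern the iteration, and not other algorithms for the same eigenvalue problem.

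\section{Examples}

The following examples are analytic. They illustrate the inner tolerance, the size of the lift and the total work.

\begin{example}\label{ex:tri}
Let $A$ be tridiagonal with diagonal $(\frac32,\frac72,\dots,\frac72,3)$ and off-diagonal entries $-1$. This is a symmetric irreducible $M$-matrix, and $A\bx=\bx$ for $\bx^{(i)}=2^{1-i}$. Since $A\one\ge\frac12\one$, we may take $\beta=2$. Let $n=10^4$ and $\gamma_k=\frac12$. The tolerance \eqref{eq:liu} eventually falls below $10^{-3000}$. With $\tau_k=n^{-1/2}$, the test \eqref{eq:test} accepts $\|\bff_k\|\le2.5\times10^{-3}$ at every step.

One cannot simply put a floor under the tolerance of INI. If $\bx_k=\bx$ and $\lambda_k=2$, the exact inner solution is $\bx$. Reversing the sign of its last component leaves a residual of $2$-norm $\sqrt{29}\,2^{2-n}$, which is below $10^{-13}$ for $n\ge50$. The resulting vector is not positive, and the update increases the shift.
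\end{example}

\begin{example}
The term $\tau_kK_\mu$ in \eqref{eq:main} cannot be dropped. Let
\[
B=\begin{bmatrix}1&c\\0&2\end{bmatrix},\quad c\ge1,\qquad\text{so that}\qquad
\varepsilon R(2+\varepsilon)=\begin{bmatrix}\frac\varepsilon{1+\varepsilon}&\frac c{1+\varepsilon}\\0&1\end{bmatrix}
\]
and $K=c$. Take $\lambda_0\le3$, $\tau_k=\tau>0$ and exact solves. Then $(\lambda_k-\rho)\by_{k+1}^{(1)}\ge\tau K/2$ and $\bb_k^{(1)}\le2$. Hence $\delta_k\le4(\lambda_k-\rho)/(\tau K)$ at every step.
\end{example}

\begin{example}
Let $A$ be monotone and symmetric positive definite, with spectral condition number $\chi$, and let $0<\varepsilon\le1$. Take $\gamma_k=\frac12$, $\tau_k=n^{-1/2}$, and $\beta$ and $\lambda_0=2\beta$ as in Section~3, so that $\beta\le3\sqrt n\rho$. Then \eqref{eq:test} holds once the relative residual in the $2$-norm is at most $(12n^{3/2}\chi)^{-1}$.

Put $d_k=(\lambda_k-\rho)/\rho$. The matrix $\lambda_kA-I$ is positive definite with condition number at most $\chi(1+1/d_k)$. While $d_k>\varepsilon$, the standard conjugate gradient bound \cite{Saad} gives $O(\sqrt{\chi(1+1/d_k)}\log(2n\chi/\varepsilon))$ inner iterations per step. By Theorem~\ref{thm:sharp}, $d_k$ stays in each dyadic interval for $O(\ell(n))$ steps. Summing over these intervals, we find that
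\[
O\Bigl(\sqrt\chi\,\bigl(\varepsilon^{-1/2}+\log n\bigr)\,\ell(n)\log(2n\chi/\varepsilon)\Bigr)
\]
products with $A$ produce a shift $\lambda_k\le(1+\varepsilon)\rho$ and a positive vector with $A^{-1}\bx_k\le\lambda_k\bx_k$. This count involves neither the spectral gap nor $\min(\bx)$.
\end{example}

\section{Conclusions}

Lifting the right-hand side lets the inexact Noda iteration work with a fixed inner tolerance while keeping its iterates positive and its shifts monotone. For relaxation factors bounded away from one, the eigenvalue approximations converge for every monotone matrix, with or without the lift. If $K\le\widehat K$ and $\tau_k=1/\widehat K$, the worst-case number of outer steps per halving of the error has order $\log\widehat K/\log\log\widehat K$.

The constant in Theorem~\ref{thm:sharp} is very large, so \eqref{eq:main} is the bound to use for numerical estimates. For the unlifted iteration with a constant $\gamma_k>0$, our dimension-free bound on $L_k$ grows with $k$, and we have not obtained a linear rate in terms of $K$ alone. We also leave the effect of rounding errors and a numerical comparison with INI to future work.

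\begin{thebibliography}{99}

\bibitem{AJSS} A. Ahmadinejad, A. Jambulapati, A. Saberi and A. Sidford, Perron--Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications, arXiv:1810.02348.

\bibitem{BP} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM, 1994.

\bibitem{BrinPage} S. Brin and L. Page, The anatomy of a large-scale hypertextual Web search engine, \emph{Computer Networks and ISDN Systems} 30 (1998), 107--117.

\bibitem{CVLX} X. S. Chen, S.-W. Vong, W. Li and H. Xu, Noda iterations for generalized eigenproblems following Perron--Frobenius theory, \emph{Numer. Algorithms} 80 (2019).

\bibitem{Elsner} L. Elsner, Inverse iteration for calculating the spectral radius of a non-negative irreducible matrix, \emph{Linear Algebra Appl.} 15 (1976), 235--242.

\bibitem{GH} D. Garber and E. Hazan, Fast and simple PCA via convex optimization, arXiv:1509.05647.

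\bibitem{Gehring} F. W. Gehring, The $L^p$-integrability of the partial derivatives of a quasiconformal mapping, \emph{Acta Math.} 130 (1973), 265--277.

\bibitem{JLL} Z. Jia, W.-W. Lin and C.-S. Liu, A positivity preserving inexact Noda iteration for computing the smallest eigenpair of a large irreducible $M$-matrix, \emph{Numer. Math.} 130 (2015), 645--679.

\bibitem{LL} D. Li and J. Li, A global quadratic speed-up for computing the principal eigenvalue of Perron-like operators, arXiv:2111.12642.

\bibitem{Liu} C.-S. Liu, An inexact Noda iteration for computing the smallest eigenpair of a large irreducible monotone matrix, arXiv:1504.02197.

\bibitem{LGL} C.-S. Liu, C.-H. Guo and W.-W. Lin, Newton--Noda iteration for finding the Perron pair of a weakly irreducible nonnegative tensor, \emph{Numer. Math.} 137 (2017), 63--90.

\bibitem{MF} A. J. Macintyre and W. H. J. Fuchs, Inequalities for the logarithmic derivatives of a polynomial, \emph{J. London Math. Soc.} 15 (1940), 162--168.

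\bibitem{Noda} T. Noda, Note on the computation of the maximal eigenvalue of a non-negative irreducible matrix, \emph{Numer. Math.} 17 (1971), 382--386.

\bibitem{Saad} Y. Saad, \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed., SIAM, 2003.

\bibitem{TE} L. N. Trefethen and M. Embree, \emph{Spectra and Pseudospectra}, Princeton University Press, 2005.

\end{thebibliography}

\end{document}
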